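# A Complete Class Theorem for Prediction with Expert Advice via Root-Logarithmic Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile and KL regret bounds measure the difficulty of a comparator by means of a prior. We prove that these bounds account for essentially every achievable worst-case guarantee. For any algorithm on $N$ experts, there is a prior under which FTRL with the root-logarithmic regularizer of Negrea, Bilodeau, Campolongo, Orabona, and Roy (2021) inherits all of that algorithm's guarantees on its vector of regrets, convex or not. The cost is a factor $O(\sqrt{\log\log N})$ and an additive $O(\sqrt T)$, and we show that this factor is optimal. On arbitrary measurable expert spaces, we prove that every algorithm obeys a root-KL *lower* bound for some prior, with the sharp leading constant. Finally, we confirm the conjecture that Hedge cannot attain uniform root-KL bounds, even with data-dependent learning rates.

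## 1 Introduction

In prediction with expert advice [V90, LW94], a player repeatedly spreads a unit of weight over $N$ experts and pays the weighted average of their losses. After $T$ rounds the player has a regret to each expert, and these $N$ numbers form its *regret vector*. A worst-case guarantee is a promise about where this vector lies.

The classical promise bounds the largest coordinate. Many others are possible. A player may favour certain experts, compete with a structured family of mixtures, or try to keep up with the weakest member of each of several groups. Quantile regret [CFH09] is one such promise: given a prior $\pi$, the experts to whom the regret exceeds $O(\sqrt{T(1+\log(1/\epsilon))})$ have mass at most $\epsilon$. Negrea et al. [NBCOR21] achieve it with abNormal, an instance of follow-the-regularized-leader (FTRL) with a root-logarithmic regularizer, and prove that the rate is optimal for the uniform prior.

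Their lower bound compares abNormal only with algorithms that pursue the same goal. It leaves open whether an algorithm built without any prior can keep promises that no prior can express. In statistics, the analogous question is answered by complete class theorems [W47], which dominate arbitrary procedures by Bayes procedures or their limits. We prove an approximate theorem of this kind for regret and determine the exact order of the approximation.

**Contributions** Our main result (Theorem 1) assigns to every algorithm a prior under which abNormal matches it up to a factor $O(\sqrt{\log\log N})$ and an additive $O(\sqrt T)$. The comparison is between entire regret vectors. It therefore also determines, to the same accuracy, the minimax regret against any monotone, affinely equivariant benchmark (Corollary 2).

The factor is necessary: we construct a problem on which a hashing-based algorithm beats abNormal by $\Omega(\sqrt{\log\log N})$ under every prior (Theorem 2). When the aim is to compete with some fixed mixture on each set of experts, the factor disappears, even for uncountable classes (Theorem 4 and Corollary 3). We also show that Hedge misses the uniform root-KL bound by a factor of order $(\log N)^{1/4}$, however its learning rate is chosen (Theorem 3).

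**Related Work** Upper bounds on quantile and KL regret appear in [CFH09, CV10, LS15, KE15, OP16, NBCOR21]. Improved constants are given in [HLP22], and a second-order bound in [FHPQW26]. These results start from a prior and derive a guarantee, and we prove the converse. The closest earlier work is by Koolen [K13], who determined the achievable trade-offs between the regrets to two experts and gave prior-dependent bounds for more experts.

Two general descriptions of achievable regret are known. Following Cover [C65], Foster, Rakhlin, and Sridharan [FRS15] express achievability through inequalities over all random processes, which must then be verified case by case. Srebro, Sridharan, and Tewari [SST11] and Gatmiry, Schneider, and Jegelka [GSJ24] show that some regularizer nearly attains the minimax regret of each symmetric linear game. That regularizer is an arbitrary convex function tailored to the game. Here the regularizer is fixed, only the prior varies, and the guarantee need not be convex.

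Our proofs borrow several standard ideas. The adversary combines low-discrepancy halving [MWW93] with logarithmic betting. Extracting a prior from the absence of many nearly disjoint comparators parallels the control measure and change-of-density theorems of [BDS55, R73]. The separating example uses the calculation behind the leftover hash lemma [ILL89].

## 2 Notation

Let $\mathtt{simp}([N])$ be the set of probability vectors on $[N]=\{1,\dots,N\}$. Inequalities between vectors, positive parts $r_+$, and the addition of a scalar to a vector are all coordinatewise. Logarithms are natural. The symbols $c,C$ denote positive universal constants that may change between statements. For $N\ge16$, set
$$\kappa_N=\sqrt{\log\log N}\ \ge 1 .$$

**Prediction with expert advice** An algorithm $\mathcal A$ selects $w_t\in\mathtt{simp}([N])$ as a function of $\ell_1,\dots,\ell_{t-1}\in[0,1]^N$. It may know $T$, and is called *anytime* if it does not. For expected regret on a fixed loss sequence, a randomized algorithm can be replaced by its mean, so we consider deterministic algorithms. With $L_T=\sum_{t\le T}\ell_t$, the regret vector and the regret to a mixture $q$ are
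$$R^{\mathcal A}_T(\ell)=\sum_{t=1}^T\langle \ell_t,w_t\rangle-L_T\in\mathbb R^N,\qquad R^{\mathcal A}_T(\ell,q)=\langle R^{\mathcal A}_T(\ell),q\rangle .$$

**Follow-the-regularized-leader** Let $f(x)=\int_1^x\sqrt{2\log(1+s)}\,ds$ and $D_f(w\Vert\pi)=\sum_i\pi_if(w_i/\pi_i)$. The algorithm *abNormal with prior $\pi$* plays
$$w_t=\arg\min_{w\ll\pi}\big\{\langle L_{t-1},w\rangle+\eta_t^{-1}D_f(w\Vert\pi)\big\},\qquad \eta_t=2^{-1/4}t^{-1/2}.$$
We write $R^\pi_T$ for its regret. By [NBCOR21, Example 3], on any measurable expert space and for all $T$, $\ell$, and $q\ll\pi$,
$$R_T^\pi(\ell,q)\le2\sqrt{(T+1)(1+\mathrm{KL}(q\Vert\pi))}+\sqrt{8T}\le 4\sqrt{T(2+\mathrm{KL}(q\Vert\pi))}.\tag{1}$$

## 3 Completeness of FTRL with the root-logarithmic regularizer

We begin with the consequences of the analysis in Section 5. They are proved in Appendix B.

**Theorem 1.** *Let $N\ge16$ and $T\ge C\log N$. For every algorithm $\mathcal A$ there is a prior $\pi$ with the following property. For every loss sequence $\ell$, there is a loss sequence $\ell'$ such that*
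$$R^\pi_T(\ell)\le C\Big(\kappa_N\,R^{\mathcal A}_T(\ell')+\sqrt T\Big)\tag{2}$$
*in all $N$ coordinates simultaneously.*

A guarantee can be identified with a downward-closed set $G\subseteq\mathbb R^N$. Theorem 1 says that if the regret vector of $\mathcal A$ always lies in $G$, then that of abNormal always lies in $C(\kappa_NG+\sqrt T)$. In particular, one prior gives
$$\sup_\ell R^\pi_T(\ell,q)\le C\Big(\kappa_N\sup_\ell R^{\mathcal A}_T(\ell,q)+\sqrt T\Big)\quad\text{for all }q.$$
One cannot require $\ell'=\ell$, since an algorithm designed for a single sequence may have regret $-T/2$ to every expert on it.

The prior in Theorem 1 depends on $T$, but a single algorithm can serve all horizons.

**Corollary 1.** *For every anytime algorithm $\mathcal A$ on $N\ge16$ experts, there are priors $\bar\pi_0,\bar\pi_1,\dots$ such that abNormal, restarted at each round $2^k$ with prior $\bar\pi_k$, satisfies the conclusion of Theorem 1 for all $T\ge C\log N$.*

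Next, call $b:\mathbb R^N\to\mathbb R$ a *benchmark* if it is coordinatewise nondecreasing and $b(sL+a)=s\,b(L)+a$ for all $s>0$ and $a\in\mathbb R$. Its minimax regret is
$$V_T(b)=\inf_{\mathcal A}\sup_\ell\Big\{\sum_{t=1}^T\langle\ell_t,w_t\rangle-b(L_T)\Big\}.$$
Define the sub-Gaussian ball of a prior, and the complexity of a benchmark, by
$$\mathcal B(\pi)=\Big\{y\in\mathbb R_+^N:\ \sum_i\pi_ie^{y_i^2}\le2\Big\},\qquad \Gamma(b)=\inf_\pi\sup_{y\in\mathcal B(\pi)}\big(-b(-y)\big).$$

**Corollary 2.** *For $N\ge16$, $T\ge C\log N$, and every benchmark $b$,*
$$\frac{\sqrt T}{\kappa_N}\Big(\frac{\Gamma(b)}C-1\Big)\le V_T(b)\le9\,\Gamma(b)\sqrt T .$$

### 3.1 Examples of guarantees

**Example 1 (Coalitions).** For a family $\mathcal F$ of nonempty sets of experts, let $b(L)=\min_{S\in\mathcal F}\max_{i\in S}L(i)$. This benchmark is in general neither convex nor concave. The largest $s$ with $s\mathbf 1_S\in\mathcal B(\pi)$ is $\sqrt{\log(1+1/\pi(S))}$. Hence
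$$\Gamma(b)=\sqrt{\log(1+\tau^*)},\qquad 1/\tau^*=\max_\pi\min_{S\in\mathcal F}\pi(S),$$
where $\tau^*$ is the fractional hitting number of $\mathcal F$. Quantile regret is the case in which $\mathcal F$ consists of all sets of size $\epsilon N$, and then $\tau^*=1/\epsilon$. ◁

**Example 2 (Forbidden outcomes).** Suppose the player wants to avoid finitely many regret patterns $y^1,\dots,y^M\in\mathbb R_+^N$. Consider the linear program $\max_\pi\min_m\sum_i\pi_i\exp((y^m_i)^2)$. If its value exceeds $2$, then by Lemma 1 below, abNormal with the optimal prior never has $R_T^\pi(\ell)_+\ge9\sqrt T\,y^m$. Otherwise, by Theorem 5, every algorithm suffers $R_T^{\mathcal A}(\ell)\ge(\sqrt T/\kappa_N)(y^m/C-1)$ for some $\ell$ and $m$, provided $T\ge C\log N$. ◁

### 3.2 Lower bounds for abNormal and Hedge

The following two results are proved in Appendix C. The first shows that the factor $\kappa_N$ is needed, even for regret to fixed mixtures.

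**Theorem 2.** *For all $N\ge512$ and $T\ge\log N$, there are a finite set $\mathcal Q\subseteq\mathtt{simp}([N])$ and an algorithm $\mathcal A$ such that*
$$\max_{q\in\mathcal Q}\sup_\ell R^{\mathcal A}_T(\ell,q)\le10\,\kappa_N\sqrt T,\qquad \inf_\pi\max_{q\in\mathcal Q}\sup_\ell R^\pi_T(\ell,q)\ge\Big(\frac{\kappa_N^2}{10}-2\Big)\sqrt T .$$

Thus, even if the right side of (2) is relaxed to $M(R_T^{\mathcal A}(\ell')+\sqrt T)$, one must take $M=\Omega(\kappa_N)$.

The second result concerns Hedge, which plays $w_t(i)\propto\pi_i\exp(-\eta_tL_{t-1}(i))$. It was conjectured in [NBCOR21, Example 1] that Hedge cannot satisfy a bound like (1) uniformly over comparators.

**Theorem 3.** *Let $N\ge C$ be odd, $T\ge(\log N)^2$, and $\pi$ uniform. Run Hedge with learning rates $\eta_t\in[0,\infty)$ that are arbitrary functions of $T$ and the past losses. Then there are $\ell$ and $q$ with*
$$R^{\mathrm{Hedge}}_T(\ell,q)\ge c\,(\log N)^{1/4}\sqrt{T(1+\mathrm{KL}(q\Vert\pi))}.$$

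The exponent $1/4$ is attained by $\eta=(\log N)^{1/4}/\sqrt T$. This follows from $\mathrm{KL}(q\Vert\pi)\le\log N$ and the standard constant-rate bound
$$R^{\mathrm{Hedge}}_T(\ell,q)\le\mathrm{KL}(q\Vert\pi)/\eta+\eta T/8.\tag{3}$$

### 3.3 Intuition for the factor $\sqrt{\log\log N}$

Suppose no prior accounts for the regret vectors that $\mathcal A$ avoids. By duality, there is then a list of avoided vectors whose coordinates are sub-Gaussian on average. The adversary repeatedly halves this list, using a fair random walk to pick the surviving half. Each expert bets on the half that is better for it. At the end, every expert has earned its coordinate of the last remaining vector, while the player has earned nothing in expectation.

A regret of $s\sqrt T$ is an event of probability about $e^{-s^2}$. For large $s$, balanced halving keeps its frequency nearly constant until the list has size $\exp(O(s^2))$. Different dyadic values of $s$ are therefore resolved at different stages. There are $O(\log\log N)$ such values, and they must share the $T$ rounds. In Theorem 2, all scales depend on the same hidden variable, which prevents any adversary from resolving them in parallel.

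## 4 KL regret lower bounds for general expert spaces

Let $(\Theta,\Sigma)$ be any nonempty measurable space. Losses are now measurable maps $\Theta\to[0,1]$, and weights and comparators are probability measures. For an algorithm $\mathcal A$, which may again know the horizon, define
$$\rho_{\mathcal A}(q)=\limsup_{T\to\infty}\frac1{\sqrt T}\sup_\ell R^{\mathcal A}_T(\ell,q)\in[0,\infty].$$

**Theorem 4.** *For every algorithm $\mathcal A$ there is a probability measure $\pi$ such that, for all $q$ and all $S\in\Sigma$ with $q(S)>0$,*
$$\rho_{\mathcal A}(q)\ge q(S)\sqrt{\tfrac12\log\frac1{\pi(S)}}-C .$$

So all comparators to which $\mathcal A$ has $O(\sqrt T)$ regret are absolutely continuous with respect to a single prior. For $q=\pi(\cdot\mid S)$, the bound reads $\rho_{\mathcal A}(q)\ge\sqrt{\mathrm{KL}(q\Vert\pi)/2}-C$. A standard aggregation of Hedge instances matches this leading constant, which gives a complete class statement with no multiplicative loss.

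**Corollary 3.** *Given $\mathcal A$, let $\pi$ be the prior from Theorem 4. There is an algorithm $\mathcal A'$, depending only on $\pi$ and the horizon, such that whenever $\rho_{\mathcal A}(q)<\infty$ and $q(S)=1$,*
$$\rho_{\mathcal A'}\big(\pi(\cdot\mid S)\big)\le\rho_{\mathcal A}(q)+C\sqrt{\log(2+\rho_{\mathcal A}(q))}.$$

Both results are proved in Appendix D.

## 5 Analysis of regret vectors

The first step is to identify the regret vectors of abNormal with the ball $\mathcal B(\pi)$, up to constants.

**Lemma 1.** *Fix a prior $\pi$ on $[N]$.*

1. *If $a>0$ and $\langle r,q\rangle\le4a\sqrt{2+\mathrm{KL}(q\Vert\pi)}$ for all $q\ll\pi$, then $r_+/(9a)\in\mathcal B(\pi)$. In particular, $R^\pi_T(\ell)_+\in9\sqrt T\,\mathcal B(\pi)$ for every $\ell$.*
2. *If $y\in\mathcal B(\pi)$ and $y\le\sqrt T$, then $R^\pi_T(\ell)\ge\frac{\sqrt T}2(y-3)$ for some $\ell$.*

The central step is that, after rescaling, the regret vectors of every algorithm dominate some such ball.

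**Theorem 5.** *Let $N\ge16$ and $T\ge C\log N$. For every algorithm $\mathcal A$ there is a prior $\pi$ such that, for each $y\in\mathcal B(\pi)$, some loss sequence $\ell$ satisfies*
$$R^{\mathcal A}_T(\ell)\ge\frac{\sqrt T}{\kappa_N}\Big(\frac yC-1\Big).$$

Both results are proved in Appendix A.

## 6 Limitations

Our results concern guarantees on the regret vector that hold for all loss sequences. They do not transfer variance bounds or semi-adversarial bounds, which use further information about the data. The additive term in (2) also hides trade-offs below the scale $\sqrt T$.

The prior comes from a separation argument, and we do not show how to compute it efficiently from black-box access to an algorithm. Theorem 4 is asymptotic in $T$. Finally, although $\kappa_N$ is necessary for general benchmarks, we do not know whether it is necessary for those of Example 1.

## A Proofs for the analysis of regret vectors

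### A.1 Proof of Lemma 1

*Part 1.* Let $Z_i=(r_i)_+^2/(16a^2)$. Fix $s\ge0$ and let $S=\{i:Z_i>s\}$. If $\pi(S)>0$, the hypothesis with $q=\pi(\cdot\mid S)$ gives $s\le2+\log(1/\pi(S))$. So under $\pi$, the variable $Z$ is stochastically dominated by $2$ plus a standard exponential. Since $16/81<1/5$,
$$\sum_i\pi_ie^{(r_i)_+^2/(9a)^2}\le\mathbb E_\pi e^{Z/5}\le\tfrac54e^{2/5}<2 .$$
The statement about abNormal follows from (1).

*Part 2.* Let $\beta=\sqrt T/2$ and $M=\lceil T/2\rceil$. Use zero losses in the first $T-M$ rounds, and $\ell_t=1-\beta y/M\in[0,1]^N$ in the last $M$ rounds. The function
$$\Phi(s)=\max_w\{s\langle y,w\rangle-D_f(w\Vert\pi)\}$$
is convex, and $\Phi(0)=0$.

In the $k$th of the last $M$ rounds, $w_t$ attains this maximum at $s=\eta_t\beta(k-1)/M\le(k-1)/M$. So $\langle y,w_t\rangle$ is a subgradient of $\Phi$ at that point, and
$$\langle y,w_t\rangle\le M\big[\Phi(k/M)-\Phi((k-1)/M)\big].$$
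Summing over $k$ gives $R_T^\pi(\ell)\ge\beta(y-\Phi(1))$.

For $z\ge0$, the maximum of $xz-f(x)$ over $x\ge0$ is attained at $x=e^{z^2/2}-1$. Since $f\ge f(0)\ge-1$, this maximum is at most $ze^{z^2/2}+1\le e^{z^2}+1$. Thus $\Phi(1)\le\sum_i\pi_i(e^{y_i^2}+1)\le3$. ∎

### A.2 Halving a list of vectors

Let $\mathcal Y=[0,\sqrt{\log(4N)}]^N$, and let $K$ be the least integer with $4^K\ge\log(4N)$. For $0\le k<K$, put $\varepsilon_k=e^{-4^k}$. Given a finite list $S$ of vectors in $\mathcal Y$, with repetitions allowed, let $p_{ik}(S)$ be the fraction of its entries $y$ with $y_i>2^k$. Define $H(S)\in\mathbb R^N$ by
$$H_i(S)=\sum_{k=0}^{K-1}2^{-k}\log\Big(1+\frac{p_{ik}(S)}{\varepsilon_k}\Big).$$
Since $y_i\le2^K$, a list with one entry satisfies
$$H_i(\{y\})\ge\sum_{k\ge0:\,2^k<y_i}2^k\ge y_i-1.\tag{4}$$

Set $\lambda=\log(4NK)$ and $j_0=\lceil\log_2\lambda\rceil$. Let $a_j=2$ for $j\le j_0$, and $a_j=6/\sqrt{j-j_0}$ for $j>j_0$.

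**Lemma 2.** *Every list $S$ of length $2^j$, $j\ge1$, can be split into equal halves $S^+,S^-$ such that*
$$H(S^{\pm})\le H(S)\pm v(S)$$
*for some vector $v(S)$ with $\Vert v(S)\Vert_\infty\le a_j$.*

*Proof.* Pair the entries of $S$. Independently for each pair, send a uniformly chosen member to $S^+$ and the other to $S^-$. Write $p_{ik}=p_{ik}(S)$ and $p_{ik}(S^\pm)=p_{ik}\pm\delta_{ik}$.

Then $|\delta_{ik}|\le p_{ik}$, and $2^j\delta_{ik}$ is a sum of at most $2^jp_{ik}$ independent signs. By Hoeffding's inequality, the bound $|\delta_{ik}|\le\sqrt{2\lambda p_{ik}2^{-j}}$ fails with probability at most $2e^{-\lambda}=1/(2NK)$. Fix a split for which it holds for all $i$ and $k$, and set
$$v_i(S)=\sum_{k=0}^{K-1}2^{-k}\frac{\delta_{ik}}{p_{ik}+\varepsilon_k}.$$
The inequality $\log(1+x)\le x$ gives $H(S^\pm)\le H(S)\pm v(S)$.

Each fraction has absolute value at most $1$, so $|v_i(S)|\le2$. This settles the case $j\le j_0$. Now let $d=j-j_0\ge1$. From $p_{ik}+\varepsilon_k\ge2\sqrt{p_{ik}\varepsilon_k}$ and $\lambda\le2^{j_0}$, we obtain
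$$\frac{|\delta_{ik}|}{p_{ik}+\varepsilon_k}\le\sqrt{2^{-d}/\varepsilon_k}.$$
When $4^k\le d/2$, the right side is at most $e^{-d/11}\le3/(2\sqrt d)$. These indices contribute at most $3/\sqrt d$ to $|v_i(S)|$. The remaining indices contribute at most $\sum_{k:4^k>d/2}2^{-k}\le2\sqrt{2/d}$. The total is at most $6/\sqrt d$. ∎

### A.3 Proof of Theorem 5

Let $J$ be the integer with $20N^2<2^J\le40N^2$. Both $\lambda$ and $J$ are $O(\log N)$, so for a universal constant $C_1$,
$$\sum_{j=1}^Ja_j^2\le4j_0+36(1+\log J)\le C_1\kappa_N^2.$$
Put $C_2=\max\{26,\sqrt{32C_1}\}$ and $u=\sqrt T/(C_2\kappa_N)$. Take the constant in $T\ge C\log N$ large enough that $u\ge1$ and $T\ge8J$. Define the set of patterns avoided by $\mathcal A$:
$$U=\{y\in\mathcal Y:\ \text{no }\ell\text{ satisfies }R^{\mathcal A}_T(\ell)\ge u(y-24)\}.$$

**Claim.** *No finitely supported distribution $\mu$ on $U$ has $\mathbb E_\mu e^{y_i^2}<5$ for all $i$.*

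Suppose that such a $\mu$ exists.

*Step 1: a short list.* Under $\mu$, each variable $e^{y_i^2}$ lies in $[1,4N]$ and so has variance at most $20N$. Draw $2^J$ independent samples. By Chebyshev's inequality and a union bound, the probability that some coordinate has empirical mean of $e^{y_i^2}$ above $6$ is at most $20N^2/2^J<1$. Fix a list $S_J$ for which this does not happen. Markov's inequality gives $p_{ik}(S_J)\le6\varepsilon_k$, and hence
$$H(S_J)\le2\log7<4.\tag{5}$$

*Step 2: the adversary.* Let $\xi_1,\xi_2,\dots$ be independent uniform signs, and set $m_j=\lceil2ua_j\rceil\le13u$. Run phases $j=J,J-1,\dots,1$. In phase $j$, split the current list $S_j$ by Lemma 2 and play
$$\ell_t=\frac12-\xi_t\,\frac{u\,v(S_j)}{m_j}\in[0,1]^N.$$
The phase ends when the sum of its signs first equals $\sigma_jm_j$ for some $\sigma_j\in\{+1,-1\}$. Then set $S_{j-1}=S_j^{\sigma_j}$. After the last phase, play $\ell_t\equiv1/2$.

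Let $\tau$ be the total length of the phases, and let $y\in U$ be the only entry of $S_0$. On the event $\tau\le T$, Lemma 2, (4), and (5) give
$$\frac T2-L_T=u\sum_{j=1}^J\sigma_jv(S_j)\ge u\big(H(S_0)-H(S_J)\big)\ge u(y-5).\tag{6}$$

*Step 3: the duration.* The phase lengths are independent exit times of a simple random walk. Their means are $m_j^2$ and their variances are $\frac23m_j^2(m_j^2-1)$. Therefore
$$\mathbb E\tau\le8u^2\sum_ja_j^2+2J\le\frac T2,\qquad \operatorname{Var}\tau\le(13u)^2\,\frac T2.$$
Chebyshev's inequality gives $\mathbb P(\tau>T)\le338u^2/T\le1/2$.

*Step 4: the player.* The player's gain $W=\sum_{t\le T}\langle\frac12-\ell_t,w_t\rangle$ is a sum of martingale differences bounded by $1/2$. So $\mathbb EW=0$ and $\mathbb EW^2\le T/4$. By Cauchy–Schwarz,
$$\mathbb E[W\mathbf 1_{\tau\le T}]=-\mathbb E[W\mathbf 1_{\tau>T}]\le\sqrt{338/4}\;u<9.5\,u.$$
Since $\mathbb P(\tau\le T)\ge1/2$, some realization has $\tau\le T$ and $W\le19u$. On it, (6) gives
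$$R_T^{\mathcal A}(\ell)=\frac T2-L_T-W\ge u(y-24).$$
This contradicts $y\in U$ and proves the claim.

*Step 5: the prior.* By the claim, the convex hull of $\{(e^{y_i^2})_{i\in[N]}:y\in U\}$ is disjoint from the open convex set $(-\infty,5)^N$. A separating functional is bounded above on the latter set, so its coefficients are nonnegative. After normalizing, we obtain $\pi^0\in\mathtt{simp}([N])$ with
$$\sum_i\pi^0_ie^{y_i^2}\ge5\quad\text{for all }y\in U.$$
If $U$ is empty, any $\pi^0$ will do.

Let $\pi$ be the average of $\pi^0$ and the uniform distribution, and take $y\in\mathcal B(\pi)$. Since $\pi_i\ge1/(2N)$, we have $y\in\mathcal Y$. Since $\pi^0\le2\pi$, we have $\sum_i\pi_i^0e^{y_i^2}\le4$, so $y\notin U$. Thus some $\ell$ satisfies
$$R_T^{\mathcal A}(\ell)\ge u(y-24)\ge\frac{\sqrt T}{\kappa_N}\Big(\frac y{C_2}-1\Big).\qquad∎$$

## B Proofs for completeness

**Proof of Theorem 1.** Take $\pi$ from Theorem 5. Given $\ell$, Lemma 1 shows that $y=R^\pi_T(\ell)_+/(9\sqrt T)$ lies in $\mathcal B(\pi)$. Theorem 5 then provides $\ell'$ with $\sqrt T\,y\le C(\kappa_NR^{\mathcal A}_T(\ell')+\sqrt T)$. ∎

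**Proof of Corollary 1.** Let $\pi_k$ be the prior from Theorem 5 at horizon $2^k$, or any prior if $2^k$ is too small for that theorem. Set $\bar\pi_k=\sum_{j\ge0}2^{-j-1}\pi_{k+j}$.

Suppose $2^n\le T<2^{n+1}$. For $k\le n$, we have $\mathrm{KL}(q\Vert\bar\pi_k)\le\mathrm{KL}(q\Vert\pi_n)+n-k+1$. Summing (1) over the epochs, the regret vector $r$ of the restarted algorithm satisfies
$$\langle r,q\rangle\le\sum_{k=0}^n4\sqrt{2^k\big(3+n-k+\mathrm{KL}(q\Vert\pi_n)\big)}\le 4C'2^{n/2}\sqrt{2+\mathrm{KL}(q\Vert\pi_n)}$$
for a universal $C'$. By Lemma 1, $r_+/(9C'2^{n/2})\in\mathcal B(\pi_n)$. Apply Theorem 5 at horizon $2^n$, and pad the resulting sequence with zero losses up to round $T$. ∎

**Proof of Corollary 2.** The function $\hat b(r)=-b(-r)$ is also a benchmark, and the regret of $\mathcal A$ against $b$ equals $\hat b(R^{\mathcal A}_T(\ell))$. For any $\pi$, Lemma 1 gives $\hat b(R^\pi_T(\ell))\le9\sqrt T\sup_{\mathcal B(\pi)}\hat b$, which proves the upper bound. For the lower bound, apply $\hat b$ to both sides of the inequality in Theorem 5 and take the supremum over $y\in\mathcal B(\pi)$. ∎

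## C Proofs of lower bounds

### C.1 Proof of Theorem 2

*Construction.* Let $K\ge1$ be the largest integer with $2^{2\cdot4^K+1}\le N$. Then $\kappa_N^2/4\le K\le\kappa_N^2$. Put $n_k=2^{4^k}$, and let $\Omega$ be the field with $n_K$ elements. For each $k\in[K]$, fix an $\mathbb F_2$-linear surjection $P_k:\Omega\to\mathbb F_2^{4^k}$.

Create an expert $(k,a,z)$ for each $k\in[K]$, $a\in\Omega\setminus\{0\}$, and $z\in\mathbb F_2^{4^k}$, together with one spare expert. This uses at most $2n_K^2\le N$ experts. For $\omega\in\Omega$, define
$$q_\omega(k,a,z)=\frac{2^{-k}}{n_K-1}\,\mathbf 1\{z=P_k(a\omega)\},$$
and put the remaining mass $2^{-K}$ on the spare expert. Let $\mathcal Q=\{q_\omega:\omega\in\Omega\}$.

*Every prior does poorly.* Let $y^\omega$ equal $\sqrt{\log n_k}$ on the experts $(k,a,P_k(a\omega))$, and zero elsewhere. For uniform $\omega$, a given expert $(k,a,z)$ is of this form with probability $1/n_k$. Hence $\mathbb E_\omega\sum_i\pi_ie^{(y^\omega_i)^2}\le2$ for every $\pi$, and some $y^\omega$ lies in $\mathcal B(\pi)$.

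Moreover, $y^\omega\le\sqrt{\log N}\le\sqrt T$ and $\langle y^\omega,q_\omega\rangle=K\sqrt{\log2}$. By part 2 of Lemma 1,
$$\sup_\ell R^\pi_T(\ell,q_\omega)\ge\frac{\sqrt T}2\big(K\sqrt{\log2}-3\big)\ge\Big(\frac{\kappa_N^2}{10}-2\Big)\sqrt T.$$

*A norm estimate.* For $h\in\mathbb R^\Omega$ and uniform $a\ne0$, define
$$\Vert h\Vert_{(k)}=\mathbb E_a\sum_z\Big|\sum_{\omega:P_k(a\omega)=z}h_\omega\Big|,\qquad \Vert h\Vert=\sum_{k=1}^K2^{-k}\Vert h\Vert_{(k)}.$$
Each $\Vert\cdot\Vert_{(k)}$ is a seminorm bounded by $\Vert\cdot\Vert_1$, with equality for $k=K$. So $\Vert\cdot\Vert$ is a norm. If $\sum_\omega h_\omega=0$, then $\Vert h\Vert=\Vert\sum_\omega h_\omega q_\omega\Vert_1$.

For $\omega\neq\omega'$, the element $a(\omega-\omega')$ is uniform on $\Omega\setminus\{0\}$. Thus all distinct pairs collide under $\omega\mapsto P_k(a\omega)$ with the same probability $\theta_k\le1/n_k$. By Cauchy–Schwarz,
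$$\Vert h\Vert_{(k)}\le\sqrt{n_k\Big[(1-\theta_k)\Vert h\Vert_2^2+\theta_k\Big(\sum_\omega h_\omega\Big)^2\Big]}\le\sqrt{n_k}\,\Vert h\Vert_2+\Big|\sum_\omega h_\omega\Big|.\tag{7}$$

Fix a strictly positive $p\in\mathtt{simp}(\Omega)$ and a vector $h$ with $\sum_\omega h_\omega=0$. Write $\lambda_\omega=\log(e/p_\omega)$ and $E=\sum_\omega h_\omega^2/(p_\omega\lambda_\omega)$. We claim that
$$\Vert h\Vert^2\le50E.\tag{8}$$

For each $k$, split $h=h'+h''$, where $h'$ is the restriction of $h$ to $B_k=\{\omega:p_\omega\ge n_k^{-2}\}$. Outside $B_k$ we have $p_\omega\lambda_\omega\le2\sqrt{p_\omega}\le2/n_k$, so $n_k\Vert h''\Vert_2^2\le2E$. Also $|\sum_\omega h''_\omega|\le\Vert h'\Vert_1$. Applying (7) to $h''$ yields
$$\Vert h\Vert_{(k)}\le2\sum_{\omega\in B_k}|h_\omega|+\sqrt{2E}.$$
If $\omega\in B_k$, then $\lambda_\omega\le2\cdot4^k$. Consequently $\sum_{k:\,\omega\in B_k}2^{-k}\le2\sqrt{2/\lambda_\omega}$. Summing over $k$ and using Cauchy–Schwarz with $\sum_\omega p_\omega=1$,
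$$\Vert h\Vert\le4\sqrt2\sum_\omega\frac{|h_\omega|}{\sqrt{\lambda_\omega}}+\sqrt{2E}\le5\sqrt{2E}.$$
This proves (8).

*The algorithm.* Run FTRL over $p\in\mathtt{simp}(\Omega)$, playing $w=\sum_\omega p_\omega q_\omega$, with the regularizer
$$\psi(p)=\sum_\omega\varphi(p_\omega),\qquad\varphi(x)=-\int_0^x\log\log(e/s)\,ds.$$
Since $\varphi''(x)=1/(x\log(e/x))$, inequality (8) and continuity show that $\psi$ is $\frac1{50}$-strongly convex with respect to $\Vert\cdot\Vert$.

We have $\psi\le0$, and $\psi$ is minimized at the uniform distribution. By Jensen's inequality,
$$\min\psi=-\int_0^1\log\log(en_K/s)\,ds\ge-\log(2+\log n_K)\ge-2K.$$
Each loss is $\frac12$-Lipschitz in $p$ with respect to $\Vert\cdot\Vert$.

For $G$-Lipschitz losses and a $\sigma$-strongly convex regularizer of range $D$, FTRL with constant rate $\eta$ has regret at most $D/\eta+\eta TG^2/\sigma$ [S12, Theorem 2.11]. Optimizing $\eta$ gives regret at most $10\sqrt{KT}\le10\kappa_N\sqrt T$ to every $q_\omega$. ∎

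### C.2 Proof of Theorem 3

Divide the experts into groups $A$ and $B$ of size $(N-1)/2$ and a single expert $\star$. We describe losses by the gains $g_t=\frac12-\ell_t$, with unspecified gains equal to zero. The cumulative gains will be $x$ on $A$, $-x$ on $B$, and $h$ on $\star$, where $x\in\{0,\frac12\}$.

Put $\lambda=\log N$, $\delta=N^{-1/2}$, and $H=\lambda^{3/4}\sqrt T$, so that $\lambda\le H\le\lambda^{-1/4}T$. Once $h\ge H$, the adversary plays zero gains. Until then, it computes the player's next weights and acts as follows.

- If $w_t(\star)\le\delta$, it gives $\star$ gain $\frac12$. The player gains at most $\delta/2$.
- If $w_t(\star)\ge\frac12$, it gives $\star$ gain $-\frac12$. The player gains at most $-\frac14$.
- Otherwise, it gives opposite gains to $A$ and $B$ so as to switch $x$ between $0$ and $\frac12$.

In a round of the third kind, $\delta<w_t(\star)\le e^{\eta_th}/(N-1)$, which forces $\eta_t\ge\lambda/(3H)$ for large $N$. A switch from $x=0$ gives the player gain zero. A switch from $x=\frac12$ gives the player gain
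$$-\tfrac12(1-w_t(\star))\tanh(\eta_t/2)\le-\frac{\lambda}{32H}.$$

Let $M_1,M_2,M_3$ count the three kinds of rounds. Since $h\le H+\frac12$, we have $M_1\le M_2+2H+1$. The player's total gain therefore satisfies
$$W\le2\delta H-\frac{M_2}8-\Big\lfloor\frac{M_3}2\Big\rfloor\frac\lambda{32H}.$$

If $h$ reaches $H$, the regret to $\star$ is at least $H/2=\frac12\lambda^{1/4}\sqrt{T\lambda}$. The point mass on $\star$ has KL divergence $\lambda$, so the theorem holds in this case.

Otherwise $M_1+M_2+M_3=T$, and so $2M_2+M_3-1\ge T-2H-2\ge T/2$ for large $N$. The uniform distribution on $A\cup B$ has gain zero and KL divergence at most $1$. The regret to it is
$$-W\ge\frac{\lambda T}{128H}-2\delta H=\Big(\frac{\lambda^{1/4}}{128}-\frac{2\lambda^{3/4}}{\sqrt N}\Big)\sqrt T\ge\frac{\lambda^{1/4}\sqrt T}{200}$$
for large $N$. ∎

## D Proofs for general expert spaces

### D.1 Proof of Theorem 4

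Write $\rho=\rho_{\mathcal A}$.

*Step 1: disjoint sets.* There is a universal $C_0>0$ such that, for $n\ge2$, any comparators $q_1,\dots,q_n$ and disjoint measurable sets $S_1,\dots,S_n$ satisfy
$$\max_k\rho(q_k)\ge\bar\alpha\sqrt{\tfrac12\log n}-C_0,\qquad\bar\alpha=\frac1n\sum_kq_k(S_k).\tag{9}$$

To see this, use the random losses of [CFHHSW97]. In each round, give every set $S_k$ its own independent Bernoulli$(1/2)$ loss, and give loss $1/2$ to all other experts. The player's expected total loss is $T/2$. Let $Z_k$ be $T/2$ minus the cumulative loss on $S_k$. Let $k^*$ maximize $Z_k$, with ties broken uniformly, and set $\mu_T=\mathbb E\max_kZ_k$.

Symmetry and $\mathbb EZ_l=0$ give
$$\mathbb E[Z_k\mathbf 1_{k^*=k}]=\frac{\mu_T}n,\qquad\mathbb E[Z_l\mathbf 1_{k^*=k}]=-\frac{\mu_T}{n(n-1)}\quad(l\ne k).$$
Therefore
$$\max_k\sup_\ell R_T^{\mathcal A}(\ell,q_k)\ge\sum_{k,l}q_k(S_l)\,\mathbb E[Z_l\mathbf 1_{k^*=k}]\ge\mu_T\Big(\bar\alpha-\frac1{n-1}\Big).$$
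By the central limit theorem and uniform integrability, $2\mu_T/\sqrt T$ converges to the expected maximum of $n$ independent standard normal variables. This expectation is $\sqrt{2\log n}+O(1)$, which proves (9).

*Step 2: one measure for each scale.* Fix integers $m\ge1$ and $0\le r\le m$. Put $n=\lceil e^{2m^2}\rceil$ and $\alpha=(r+C_0)/m$. We claim that some measure $\nu_{m,r}$ of total mass at most $e^{2m^2}$ satisfies
$$q(S)\le\nu_{m,r}(S)+\alpha\quad\text{for all }S\in\Sigma\text{ and all }q\text{ with }\rho(q)\le r.\tag{10}$$

If not, then for $k=1,\dots,n$ in turn, the measure $\sum_{l<k}q_l$ fails (10). So we can choose $q_k$ and $E_k$ with $\rho(q_k)\le r$ and
$$q_k(E_k)>\sum_{l<k}q_l(E_k)+\alpha.$$
The sets $S_k=E_k\setminus\bigcup_{l>k}E_l$ are disjoint, and
$$\sum_kq_k(S_k)\ge\sum_k\Big[q_k(E_k)-\sum_{l<k}q_l(E_k)\Big]>n\alpha.$$
Now (9) gives $r>\alpha m-C_0=r$, a contradiction.

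*Step 3: mixing the scales.* The measure
$$\sum_{m\ge1}\sum_{r=0}^m\frac{e^{-2m^2}}{2^m(m+1)}\,\nu_{m,r}$$
has mass at most one. Let $\pi$ be a probability measure that is at least as large on every set.

Fix $q$ with $\rho(q)<\infty$ and $S$ with $q(S)>0$. Let $r=\lceil\rho(q)\rceil$ and $x=\sqrt{\frac12\log(1/\pi(S))}\in[0,\infty]$. Take any integer $m\ge1$ with $m+1\le x$. If $r\le m$, then
$$\nu_{m,r}(S)\le2^m(m+1)e^{2m^2-2(m+1)^2}\le1/m,$$
and (10) gives $m\,q(S)\le r+C_0+1$. The same inequality is trivial if $r>m$.

It follows that $x$ is finite. Taking $m=\lfloor x\rfloor-1$ when $x\ge2$, we obtain $x\,q(S)\le\rho(q)+C_0+4$. This also holds when $x<2$. ∎

### D.2 Proof of Corollary 3

For each integer $m\ge1$, run Hedge with prior $\pi$ and rate $4m/\sqrt T$. Let $\mathcal A'$ combine these instances using abNormal, with prior weight $1/(m(m+1))$ on the $m$th.

By Theorem 4, $x=\sqrt{\frac12\log(1/\pi(S))}\le\rho_{\mathcal A}(q)+C$. Take $m=\lfloor x\rfloor+1$. The comparator $\pi(\cdot\mid S)$ has KL divergence $2x^2\le2m^2$ from $\pi$, so by (3) the $m$th instance has regret at most $m\sqrt T$ to it. By (1), the regret of $\mathcal A'$ to that instance is at most $4\sqrt{T(2+\log(m(m+1)))}$. Adding the two bounds proves the corollary. ∎
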